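# A Short Analysis of Step-Counting NetFlow and Sample-and-Hold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Step-counting NetFlow (sNF) and step-counting sample-and-hold (sSH) summarize a packet stream using a cache of $k$ flows. Cohen, Duffield, Kaplan, Lund, and Thorup gave explicit unbiased estimators for both. They showed that the estimators take a number of operations quadratic in the number of nonempty steps, and that variance does not increase from adaptive NetFlow to sNF to sSH.

We derive these results from one observation: a packet whose rank is below the final sampling rate keeps its flow in the cache until the end. A single calculation then gives both estimators, and the variance relation follows from the tower property of conditional expectation. The proof holds for every fixed stream with independent uniform packet ranks, every $k\ge1$, and every subpopulation. It also covers hybrid sSH and discretized sampling rates.

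**Keywords:** NetFlow, sample-and-hold, sketches, unbiased estimation, subpopulation queries.

## 1. INTRODUCTION

A router with room for only $k$ flow counters must sample, and it must lower its sampling rate as the cache fills. Adaptive NetFlow (aNF) thins its counters whenever the rate drops. The step-counting algorithms instead keep a separate count for each *step*, that is, each period of constant rate. While a flow is cached, sNF counts its sampled packets and sSH counts all of its packets.

At the end, each flow's counts are converted to an *adjusted weight*, an unbiased estimate of its size. The conversion is delicate because a flow may be evicted at any rate decrease, and its chance of surviving depends on when its packets arrived.

The main result of Cohen et al. [2] solves this problem. It consists of formulas for the sSH and sNF weights (Theorems 5.5 and 5.7 there), a quadratic bound on their computation (Theorem 5.1), and the relation (Theorem 5.8)

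$$\mathrm{VAR}(A^{\mathrm{sSH}}(f))\le \mathrm{VAR}(A^{\mathrm{sNF}}(f))\le \mathrm{VAR}(A^{\mathrm{aNF}}(f))$$

for every stream and flow $f$. This paper proves all four statements in the same model, using only elementary probability.

### Overview

**Estimators.** The aNF weight is a sum over packets: each packet with rank below the final rate $p$ contributes $1/p$. We average this sum term by term over the ranks of the counted packets. The flow survives to the end with packet $t$ ranked below $p$ exactly when it survives *until $t$ arrives* and $t$ is ranked below $p$. These last two events are independent, so each term is a ratio of survival probabilities.

**Variance.** On the same ranks, sSH counts every packet that sNF counts. Its estimator therefore averages over more ranks, and further averaging cannot increase variance.

**What is saved.** The proofs in [2] use three separate arguments:

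- for sSH, a different partition of the sample space for each packet (§8.1);
- for sNF, a split according to the first packet ranked below $p$, followed by arithmetico-geometric sums and telescoping (§8.3);
- for the comparison, an auxiliary estimator that is identified with the sSH weight through uniqueness of the solution of a linear system (§8.2).

Lemma 5.2 below and the tower property replace all three. No separate lemma is needed to delete empty steps, and the comparison on subpopulations does not need zero covariances. Uniqueness and zero covariances (for $k\ge2$) are proved only for completeness.

## 2. RELATED WORK

Sample-and-hold is due to Gibbons and Matias [9] and Estan and Varghese [8]. For aNF see [7, 9]. The rank-based model and sSH come from [1], and sNF from [2].

The closest work is [2], and several ingredients are taken from it. Averaging the estimator of a weaker sketch is the *dominance* method of [1, 2], a form of Rao–Blackwellization, and [2, §8.3] applies it to sNF. Ratios of survival probabilities appear as per-packet Horvitz–Thompson weights in [2, §8.1], and the sNF analogue is stated at the end of §8.3. Our recurrence merges the two recurrences of [2]. The contribution here is the direct identification of those ratios as conditional expectations of one variable under nested conditionings. The same authors later published a journal treatment [3]. Only its abstract was available to us, so our comparison of proofs is with [2].

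Fixing the ranks of all but one or two items is the standard device for analyzing priority sampling [5] and bottom-$k$ sketches [4]. Ting [11] develops it for general adaptive thresholds. Ting [10] also gives a martingale criterion for unbiasedness and applies it to adaptive sample-and-hold. Duffield et al. [6] obtain unbiased estimates for a different stream sampler by dividing by successive survival probabilities. These arguments do not by themselves order the variances of sSH, sNF, and aNF. We know of no earlier simplification of that comparison.

## 3. SKETCHING ALGORITHMS

We use the rank-based model of [1, 2]. A fixed stream of packets $1,\dots,m$ is partitioned into flows, and $w(f)$ is the number of packets of flow $f$. Packet $t$ arrives at time $t$ with rank $u_t$. The ranks are independent and uniform on $(0,1)$. The rank of a flow at time $t$ is

$$R_t(f)=\min\{u_j: j\in f,\ j\le t\}.$$

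Empty minima and missing order statistics are $\infty$. For a cache size $k\ge1$, the *sampling rate* is

$$\tau_t=\varphi\big(\text{the $(k+1)$st smallest flow rank at time } t\big).$$

Let $0<p_{\rm start}\le1$ be the initial rate. In the *pure* model, $\varphi(x)=\min(x,p_{\rm start})$. In the *discretized* model with parameter $0<\mu<1$, $\varphi(x)$ is the largest of $p_{\rm start},\mu p_{\rm start},\mu^2p_{\rm start},\dots$ that does not exceed $x$. In both, $\varphi$ is positive and nondecreasing, and $\varphi(x)\le x$.

Flow $f$ is *cached* at time $t$ if $R_t(f)<\tau_t$. Its aNF adjusted weight is

$$X(f)=A^{\mathrm{aNF}}(f)=\frac{|\{t\in f:u_t<\tau_m\}|}{\tau_m}.$$

### Step-counting

We describe a step-counting algorithm by a *cutoff*, a measurable function $b$ with $p\le b(p)\le1$ for $0<p\le p_{\rm start}$. Packet $t\in f$ is *counted* in the final sketch if

$$u_t<b(\tau_t)\quad\text{and}\quad f\text{ is cached at all times }t,\dots,m.$$

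The step-counting algorithms of [2] are the following cases.

| Algorithm | Cutoff $b(p)$ |
|---|---|
| sNF | $p$ |
| hybrid sSH | a constant $p_{\rm base}\in[p_{\rm start},1]$ |
| sSH | $1$ |

## 4. ADJUSTED WEIGHTS

A flow with no counted packet gets weight $A^b(f)=0$. For any other flow, let $p_1>\dots>p_r=\tau_m$ be the rates of the steps, beginning with the step of its first counted packet. Let $n_i$ be its count in step $i$. Steps with zero count, other than the last, may be kept in this list or omitted. The proof is the same either way.

Put $b_i=b(p_i)$, $n_1'=n_1-1$, and $n_i'=n_i$ for $i>1$. Define

$$
\begin{aligned}
e_{1,j}&=1-p_j/b_1 &&(1\le j\le r),\\
e_{i+1,j}&=(1-p_j/b_i)^{n_i'}\,(e_{i,j}-e_{i,i}) &&(1\le i<j\le r),
\end{aligned}\tag{1}
$$

and $s_i=1-\sum_{h\le i}e_{h,h}$. The adjusted weight is

$$A^b(f)=\frac1{s_r}\left(\frac{1-s_1}{b_1}+\sum_{i=1}^r\frac{n_is_i}{b_i}\right).\tag{2}$$

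Both theorems below hold for every stream, every $k\ge1$, and all cutoffs, in the pure and the discretized model. They are proved in Section 5.

**THEOREM 4.1.** *Fix the packets and ranks of all flows other than $f$.*

1. *For every number and placement of the packets of $f$, we have $\mathbb E[A^b(f)]=w(f)$.*
2. *No other function of the per-step counts of $f$ has property 1 and vanishes when nothing is counted.*
3. *$A^b(f)$ can be computed with a number of arithmetic operations (including powers) that is quadratic in the number of steps where $f$ has a nonzero count.*

### 4.1 Adjusted weights for sSH and sNF

For sSH we have $b_i=1$ and $s_1=p_1$, and the $e_{i,j}$ are the numbers $c_{i,j}$ of [2]. (For $i\ge3$, the exponent in the recurrence for $c_{i,j}$ is to be read as $n_{i-1}$, as Lemma 5.3 of [2] requires.) Equation (2) becomes Theorem 5.5 of [2]:

$$A^{\mathrm{sSH}}(f)=\frac{(1-p_1)+\sum_{i=1}^r n_i\big(1-\sum_{h=1}^i c_{h,h}\big)}{1-\sum_{h=1}^r c_{h,h}}.$$

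For sNF we have $b_i=p_i$, so $e_{1,1}=0$ and $s_1=1$. With $\Pi=\prod_h p_h^{n_h}$, the numbers $d_{i,j}$ of [2] are $\Pi e_{i,j}$ for $i\ge2$. Multiplying the numerator and denominator of (2) by $\Pi$ gives Theorem 5.7 of [2]:

$$A^{\mathrm{sNF}}(f)=\frac{\sum_{i=1}^r \frac{n_i}{p_i}\big(\Pi-\sum_{h=2}^i d_{h,h}\big)}{\Pi-\sum_{h=2}^r d_{h,h}}.$$

### 4.2 Variance of adjusted weights

For a fixed set $J$ of flows, write $A(J)=\sum_{f\in J}A(f)$. Variances are allowed to be infinite.

**THEOREM 4.2.** *If $b\le b'$ pointwise, then for every $J$,*

$$\mathrm{VAR}(A^{b'}(J))\le\mathrm{VAR}(A^{b}(J))\le\mathrm{VAR}(A^{\mathrm{aNF}}(J)).$$

*In particular,*

$$\mathrm{VAR}(A^{\mathrm{sSH}}(J))\le\mathrm{VAR}(A^{\mathrm{sNF}}(J))\le\mathrm{VAR}(A^{\mathrm{aNF}}(J)).$$

*If $k\ge2$, each of these estimators has zero covariance between distinct flows.*

The case $J=\{f\}$ contains Theorem 5.8 of [2]. The theorem also places hybrid sSH between sSH and sNF, with variance nonincreasing in $p_{\rm base}$ for fixed $p_{\rm start}$.

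## 5. DEFERRED PROOFS

### 5.1 Fixing the other flows

Fix $f$ and the ranks of all packets outside $f$. Let $y_t$ be the $k$th smallest rank of the other flows at time $t$, and put

$$\pi_t=\varphi(y_t),\qquad \beta_t=b(\pi_t),\qquad p=\pi_m.$$

These are now constants. The sequence $\pi_t$ is nonincreasing, and it does not change when a packet of $f$ arrives.

**LEMMA 5.1.** *Flow $f$ is cached at time $t$ if and only if $R_t(f)<\pi_t$. In that case $\tau_t=\pi_t$.*

PROOF. If $R_t(f)<y_t$, the $(k+1)$st smallest flow rank is $y_t$, so $\tau_t=\pi_t$. Otherwise both $y_t$ and the $(k+1)$st smallest flow rank are at most $R_t(f)$. Then $\pi_t,\tau_t\le R_t(f)$, and both conditions fail. □

It follows that

$$X(f)=\frac1p\sum_{t\in f}\mathbf 1[u_t<p],\qquad\text{and hence}\qquad \mathbb E[X(f)]=w(f).\tag{3}$$

Let $S$ be the set of counted packets of $f$. It is empty if $f$ is not cached at time $m$. Otherwise, let $a$ be the earliest time such that $f$ is cached throughout $a,\dots,m$. Then

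$$R_a(f)<\pi_a\le\pi_{a-1}\le R_{a-1}(f),$$

so packet $a$ belongs to $f$ and $u_a<\pi_a\le\beta_a$. Thus

$$S=\{t\in f: t\ge a,\ u_t<\beta_t\},\qquad a=\min S.\tag{4}$$

The time $a$ does not depend on the cutoff.

### 5.2 Adjusted weights

Define the *view* $V^b(f)$ to be the set $S$ together with the ranks of all packets outside $S$. The view is used only in the analysis. We will show that

$$A^b(f)=\mathbb E[X(f)\mid V^b(f)].\tag{5}$$

If $S$ is empty, $f$ is not cached at the end and both sides vanish. So consider a possible nonempty value $T$ of $S$, with $a=\min T$.

Let $Q$ be the distribution in which the ranks $u_t$, $t\in T$, are independent and $u_t$ is uniform on $(0,\beta_t)$. Let $L_t$ be the event of *survival through time $t$*:

$$\min\{u_j:j\in T,\ j\le t'\}<\pi_{t'}\qquad\text{for }t'=a,\dots,t.\tag{6}$$

Then $Q(L_{a-1})=1$, and $Q(L_m)\ge Q(u_a<p)>0$.

**LEMMA 5.2.** *On the event $S=T$,*

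$$\mathbb E[X(f)\mid V^b(f)]=\sum_{t\in T}\frac{Q(L_{t-1})}{\beta_t\,Q(L_m)}.$$

PROOF. By (4), $S=T$ holds exactly when

1. $R_{a-1}(f)\ge\pi_{a-1}$, and $u_t\ge\beta_t$ for all $t\in f\setminus T$ with $t>a$;
2. $u_t<\beta_t$ for all $t\in T$; and
3. $f$ is cached throughout $a,\dots,m$.

Under condition 1, a packet of $f\setminus T$ that has arrived by a time $t\ge a$ has rank at least $\pi_t\ge p$. It neither keeps $f$ cached nor contributes to (3). Condition 3 may therefore be replaced by $L_m$.

Now condition 1 involves only ranks outside $T$, and the other two involve only ranks in $T$. So, given the view, the ranks in $T$ have distribution $Q(\,\cdot\mid L_m)$.

Let $t\in T$. If $u_t<p$, the inequality in (6) holds at every time from $t$ on. Hence

$$\{u_t<p\}\cap L_m=\{u_t<p\}\cap L_{t-1}.$$

Under $Q$, the event $L_{t-1}$ is independent of $u_t$, so

$$Q(u_t<p\mid L_m)=\frac{p}{\beta_t}\cdot\frac{Q(L_{t-1})}{Q(L_m)}.$$

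Divide by $p$ and sum over $t\in T$. □

It remains to check that (1) computes the survival probabilities. By Lemma 5.1, the steps of $\tau$ from time $a$ on are those of $\pi$.

**LEMMA 5.3.** *If $t\ge a$ and $\pi_t=p_i$, then $Q(L_t)=s_i$.*

PROOF. Let $M_1=u_a$. For $h\ge2$, let $M_h$ be the least rank among the packets of $T$ in steps $1,\dots,h-1$. Say that *test $h$ passes* if $M_h<p_h$.

The event $L_t$ holds exactly when tests $1,\dots,i$ pass. Indeed, test $h$ is the inequality in (6) at the first time $t'\ge a$ with $\pi_{t'}=p_h$. Conversely, given $t'\in[a,t]$, take the least $h$ with $p_h\le\pi_{t'}$. Then $h\le i$, and the packets defining $M_h$ have arrived by time $t'$. So test $h$ implies the inequality at $t'$.

We show by induction on $h$ that, for $j\ge h$,

$$e_{h,j}=Q(\text{tests }1,\dots,h-1\text{ pass and }M_h\ge p_j).$$

For $h=1$ this holds because $u_a$ is uniform on $(0,b_1)$. If it holds for $h$, then $e_{h,j}-e_{h,h}$ is the probability that tests $1,\dots,h$ pass and $M_h\ge p_j$. To have $M_{h+1}\ge p_j$ as well, $n_h'$ further independent ranks, uniform on $(0,b_h)$, must be at least $p_j$. This is recurrence (1).

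Thus $e_{h,h}$ is the probability that test $h$ is the first to fail, and $Q(L_t)=1-\sum_{h\le i}e_{h,h}=s_i$. □

PROOF OF THEOREM 4.1. A counted packet $t\ne a$ in step $i$ has $\beta_t=b_i$ and $\pi_{t-1}=\pi_t=p_i$, so $Q(L_{t-1})=s_i$. Also $Q(L_m)=s_r$. The sum in Lemma 5.2 is therefore

$$\frac1{s_r}\left(\frac1{b_1}+\sum_{i=1}^r\frac{n_i's_i}{b_i}\right),$$

which equals (2). This proves (5). Taking expectations and using (3) gives part 1.

For part 2, let $D$ be the difference of two such functions. If $D\neq0$, choose a count vector $\mathbf n$ of least total with $D(\mathbf n)\ne0$. Take the flow whose numbers of packets in the steps of $\pi$ are exactly $\mathbf n$. It is fully counted with positive probability, for example when all its ranks are below $p$. Every other outcome has a smaller total. Hence $\mathbb E[D]\ne0$, a contradiction.

For part 3, omit all steps with zero count except the last. Then $r$ exceeds the number of nonempty steps by at most one, and (1) and (2) take $O(r^2)$ operations. □

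### 5.3 Variance relation

All ranks are now random. Identity (5) still holds, because the view includes the ranks of the other flows.

PROOF OF THEOREM 4.2. All the estimators are unbiased, so it suffices to compare second moments.

*One flow.* The view $V^b(f)$ determines $V^{b'}(f)$. If $S$ is empty, the two views coincide. Otherwise, by (4), raising the cutoff to $b'$ adds to $S$ the packets $t\in f\setminus S$ with $t>\min S$ and $u_t<b'(\pi_t)$. These can be read from $V^b(f)$, as can the ranks that remain outside the enlarged set. By (5) and the tower property,

$$A^{b'}(f)=\mathbb E[A^b(f)\mid V^{b'}(f)],\qquad A^b(f)=\mathbb E[X(f)\mid V^b(f)].$$

Conditional expectation does not increase the second moment, so

$$\mathbb E[A^{b'}(f)^2]\le\mathbb E[A^b(f)^2]\le\mathbb E[X(f)^2].\tag{7}$$

*Subpopulations.* The view $V^b(f)$ determines every rate $\tau_t$. Until the first counted packet of $f$ arrives, the view contains all ranks, and from then on $\tau_t=\pi_t$. It therefore determines $X(g)$ and $A^b(g)$ for each $g\ne f$. Applying (5) first to $f$ and then to $g$ gives

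$$\mathbb E[A^b(f)A^b(g)]=\mathbb E[X(f)A^b(g)]=\mathbb E[X(f)X(g)].\tag{8}$$

So the cross terms of $\mathbb E[A(J)^2]$ are the same for all the estimators, and (7) orders the diagonal terms. This proves the variance relation.

*Zero covariances.* Let $k\ge2$. By (8) it suffices to treat $X$, for which we use the argument of [5]. Fix the ranks outside $f\cup g$. Let $y$ be the $(k-1)$st smallest final rank of the remaining flows, and let $\rho=\varphi(y)$. If $R_m(f)$ and $R_m(g)$ are both below $y$, then $\tau_m=\rho$. Otherwise the larger of them is at least both $\tau_m$ and $\rho$. In either case

$$X(f)X(g)=\rho^{-2}\,|\{t\in f:u_t<\rho\}|\cdot|\{t\in g:u_t<\rho\}|,$$

both sides being zero in the second case. The two counts are independent, so the expectation is $w(f)w(g)$. □

The condition $k\ge2$ is needed for zero covariances. When $k=1$, at most one flow is cached, and the covariance is $-w(f)w(g)$.

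## 6. CONCLUSION

The sNF, hybrid sSH, and sSH adjusted weights are all obtained by averaging the aNF weight over the ranks of the packets that the algorithm counts. Taking this average one packet at a time gives the explicit formulas. Raising the cutoff averages over more ranks, which gives the variance relation.

## 7. REFERENCES

[1] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Sketching unaggregated data streams for subpopulation-size queries. In *Proc. ACM PODS*, pages 253–262, 2007.

[2] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Algorithms and estimators for accurate summarization of Internet traffic. In *Proc. ACM IMC*, 2007.

[3] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Algorithms and estimators for summarization of unaggregated data streams. *J. Comput. System Sci.*, 80(7):1214–1244, 2014.

[4] E. Cohen and H. Kaplan. Tighter estimation using bottom-$k$ sketches. In *Proc. VLDB*, 2008.

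[5] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6), 2007.

[6] N. Duffield, Y. Xu, L. Xia, N. K. Ahmed, and M. Yu. Stream aggregation through order sampling. In *Proc. ACM CIKM*, 2017. arXiv:1703.02693.

[7] C. Estan, K. Keys, D. Moore, and G. Varghese. Building a better NetFlow. In *Proc. ACM SIGCOMM*, 2004.

[8] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *Proc. ACM SIGCOMM*, 2002.

[9] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *Proc. ACM SIGMOD*, 1998.

[10] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *Proc. ACM SIGMOD*, 2018. arXiv:1709.04048.

[11] D. Ting. Adaptive threshold sampling. In *Proc. ACM SIGMOD*, 2022. arXiv:1708.04970.
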